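# Learned global proposals in high dimension: the cost of local-global MCMC and how to lower it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local-global MCMC alternates a local kernel with independent draws from a learned proposal. Existing guarantees assume that the proposal is good and do not say what it costs to make it so. We determine this cost, counted in evaluations of the target. For well-separated, well-conditioned log-concave modes with known locations, the optimal cost of training plus relaxation is $\exp\{\Theta(d^{1/3}\log^{2/3}d)\}$ in dimension $d$. The lower bound holds for every architecture and training rule. We then show that making the global move on a noised copy of the state lowers the cost to $\exp\{O(\log^3 d)\}$. This second result needs no convexity: each mode only has to be smooth and satisfy a log-Sobolev inequality, with fixed constants. It also estimates normalizing constants in this class with quasi-polynomially many evaluations.

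## 1 Introduction

Let $\pi$ be a density on $\mathbb R^d$ that can be evaluated up to a constant factor, and suppose that the rough locations of its modes are known. A local Markov chain equilibrates inside a mode but does not leave it, so it cannot recover the relative masses of the modes.

Samsonov et al. [1], building on [2], alternate such a chain with a global step of iterated sampling importance resampling (i-SIR). They call this sampler Ex²MCMC, or FlEx²MCMC when the proposal is a trained normalizing flow. They prove geometric ergodicity for a fixed proposal and convergence of the training to a stationary point. They leave the mixing rate of the adaptive sampler open.

That rate depends on how accurate a proposal can be learned, and in practice acceptance rates collapse as the dimension grows [3, 4]. We ask whether better models and training could prevent the collapse, and if not, whether another combination of learning and local moves avoids it.

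**Contributions.**

- We find the best mixing rate that training can deliver. After $d^p$ evaluations, the optimal worst-case relaxation time is $\exp\{\Theta(d/p^2)\}$, up to a factor $d$ (Theorem 1).
- We give an exact local-global kernel with relaxation time $O(d)$ and polynomial cost per step, trained with $\exp\{O(\log^3d)\}$ evaluations. It applies to arbitrary smooth log-Sobolev modes (Theorem 2). We know of no published subexponential bound for this class, even for the normalizing constant of one mode.
- The main ingredient is that smooth log-Sobolev measures have quasi-polynomial metric entropy after Gaussian noise of fixed variance is added (Theorem 3).

Throughout, cost means the number of target evaluations. Other computation is unrestricted.

**Notations.** Fix $\kappa>1$. The constants $c,C>0$ depend only on $\kappa$ and may change from line to line, and $d\ge d_0(\kappa)$ is large. We write $a\asymp b$ for $cb\le a\le Cb$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a tensor-valued $h$ and a random vector $X$, put $\|h\|_\rho^2=\int\|h\|_F^2\,d\rho$ and $\|X\|_2^2=\mathbb E|X|^2$. We denote by $\pi_U$ the probability density proportional to $e^{-U}$, by $\varphi_t$ the density of $\mathcal N(0,tI)$, and by $\gamma$ the standard Gaussian law. The Wasserstein distance is $\mathcal W_2$, and $\mathrm{Bh}(\mu,\nu)=-\log\int\sqrt{\mu\nu}$ is the Bhattacharyya distance.

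## 2 Explore-Exploit samplers with a learned proposal

### 2.1 Targets, kernels and cost

Let $\mathcal L(K)$ be the set of $C^\infty$ potentials $U$ such that
$$\|\nabla^2U\|\le K,\qquad \pi_U(|x|^2)\le 2Kd,\qquad \mathrm{Ent}_{\pi_U}(f^2)\le 2K\,\pi_U(|\nabla f|^2)\ \text{ for all smooth } f .$$
Let $\mathcal U$ be the set of $C^\infty$ potentials with $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$, $U(0)=0$ and $\nabla U(0)=0$. The Bakry–Émery criterion gives $\mathcal U\subset\mathcal L(\kappa)$. We use the following assumptions.

**A1.** $\pi=\sum_{j=1}^Jq_j\pi_j$, where $\pi_j=\pi_{U_j}(\cdot-z_j)$, $q_j\ge1/d$, and $|z_i-z_j|\ge d$ for $i\ne j$. The points $z_j$ are known.

**A2.** $U_j\in\mathcal L(\kappa)$ for all $j$.

**A3.** $U_j\in\mathcal U$ for all $j$.

A *query* at $x$ returns $\tilde\pi(x)=Z\pi(x)$, where $Z$ is unknown. In the lower bound it may also return all derivatives of $\tilde\pi$ at $x$. A *learner* is a randomized procedure that makes adaptive queries and outputs a positive density $\lambda$.

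The i-SIR kernel $\mathsf P_N$ pools the current state with $N-1$ independent draws from $\lambda$. It then selects a member of the pool with probability proportional to $\pi/\lambda$. The Ex²MCMC kernel is $\mathsf P_N\mathsf R$, where $\mathsf R$ is a local kernel.

We call $\mathsf R$ *local* if it preserves $\pi$ and, at stationarity, moves farther than $d/2$ with probability at most $e^{-d}$. Even exact resampling within the current mode is local in this sense. Our upper bounds use lazy random-walk Metropolis (RWM), which holds with probability $1/2$ and otherwise proposes an increment $\mathcal N(0,I/d)$.

The relaxation time of a $\pi$-invariant kernel is
$$t_{\rm rel}(\mathsf K)=\min\{n:\ \|\mathsf K^nf\|_\pi\le\tfrac12\|f\|_\pi\ \text{ whenever }\pi(f)=0\}.$$

### 2.2 The mixing rate after training

Both upper bounds use the following learner. It minimizes the empirical forward Kullback–Leibler divergence on the output of local chains.

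> **Algorithm 1: Training.** *Input:* a finite set $\mathcal M$ of densities and a noise level $t\ge0$.
> 1. For each $j$, run $n=\lceil d^{20}(1+\log|\mathcal M|)\rceil$ independent RWM chains for $d^4$ steps from $z_j$.
> 2. Add independent $\mathcal N(0,tI)$ noise to their final states.
> 3. Let $\lambda_j$ maximize the likelihood of these $n$ points over the translates by $z_j$ of the members of $\mathcal M$.
> 4. Return $\lambda=J^{-1}\sum_j\lambda_j$.

**Theorem 1.** *Let $1\le p\le\sqrt d$.*

*(i) For every learner making at most $d^p$ queries, there is a target satisfying A1 and A3, with $J=2$ and $q_1=q_2$, for which the following holds with probability at least $1-e^{-d}$. For all $N\ge2$ and all local $\mathsf R$,*
$$N\,t_{\rm rel}(\mathsf P_N\mathsf R)\ge c\exp(c\,d/p^2).$$

*(ii) There is a learner making at most $d^p$ queries such that, under A1 and A3 and with probability at least $1-1/d$,*
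$$t_{\rm rel}(\mathsf P_2\mathsf R)\le d\exp(C\,d/p^2),\qquad \mathsf R=\mathrm{RWM}.$$

The proof is in Appendix B. Define the total cost as the number of training queries plus $Nt_{\rm rel}$. Taking $p=(d/\log d)^{1/3}$ in both parts shows that its minimax value is
$$\exp\{\Theta(d^{1/3}\log^{2/3}d)\}.$$
Any polynomial training budget leaves the relaxation cost exponential in $d$.

Part (i) applies to every kernel that FlEx²MCMC can reach within $d^p$ queries, whatever its flow, loss or step sizes. Part (ii) trains in a pre-run and then freezes the proposal. It is not a rate for the stochastic gradient recursion of [1].

## 3 Noised version

The hard targets in Theorem 1 differ through high-frequency components of the potential. An independent proposal has to reproduce these components, although local chains handle them easily. We therefore ask the learner only for $\pi*\varphi_t$, and let local chains remove the noise.

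Set $t=1/(2\kappa)$ and $M=d^6$. For $y\in\mathbb R^d$ and $0\le l\le M$, let
$$\nu_{y,l}(x)\propto\tilde\pi(x)^{l/M}\varphi_t(x-y),$$
and let $\mathsf Q_{y,l}$ consist of $d^4$ RWM steps for $\nu_{y,l}$. For a single mode in $\mathcal L(\kappa)$, all these densities are strongly log-concave. On paths $\omega=(y,x_0,\dots,x_{M-1})$ define
$$\bar\lambda(d\omega)=\lambda(y)\,dy\;\varphi_t(x_0-y)\,dx_0\prod_{l=1}^{M-1}\mathsf Q_{y,l}(x_{l-1},dx_l),$$
$$\bar\pi(d\omega)=\pi(dx_{M-1})\;\varphi_t(y-x_{M-1})\,dy\prod_{l=1}^{M-1}\mathsf Q_{y,l}(x_l,dx_{l-1}).$$
Using the reversibility of $\mathsf Q_{y,1},\dots,\mathsf Q_{y,M-1}$ in turn gives the annealed importance sampling identity [13]:
$$\frac{d\bar\pi}{d\bar\lambda}(\omega)=\frac{\hat\mu(\omega)}{\lambda(y)},\qquad \hat\mu(\omega)=\prod_{l=0}^{M-1}\pi(x_l)^{1/M}.\tag{1}$$
The quantity $Z\hat\mu(\omega)$ can be computed from queries.

> **Algorithm 2: One step of noised Ex²MCMC.** *Input:* a state $x$.
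> 1. Set $x_{M-1}=x$ and draw the rest of a path $\omega^1$ from $\bar\pi$.
> 2. Draw $\omega^2\sim\bar\lambda$.
> 3. Select one of the two paths with probability proportional to (1), and move to its endpoint $x_{M-1}$.
> 4. Apply one RWM step for $\pi$.

Steps 1–3 perform i-SIR on paths, so the resulting kernel $\bar{\mathsf K}$ preserves $\pi$ for every $\lambda$. One step costs $O(d^{10})$ queries. We have not optimized polynomial exponents.

**Theorem 2.** *There is a learner making at most $\exp(C\log^3d)$ queries such that, under A1 and A2 and with probability at least $1-1/d$, both of the following hold.*

*(i) $t_{\rm rel}(\bar{\mathsf K})\le Cd$.*

*(ii) With $O(d^{12})$ further queries, all the masses $Zq_j$, and hence $Z$, are estimated within a factor $1\pm1/d$.*

A local chain run for $d^4$ steps from $z_1$ is within $e^{-d/2}$ of $\pi_1\le d\,\pi$ in total variation. By (i), $O(d\log(d/\varepsilon))$ further steps of Algorithm 2 then sample $\pi$ to accuracy $\varepsilon+e^{-d/2}$.

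The learner is Algorithm 1, applied to the family in the next result.

**Theorem 3.** *Let $\mathcal S=\{\pi_U*\varphi_t:U\in\mathcal L(\kappa)\}$ with $t=1/(2\kappa)$. There is a finite set $\mathcal M\subset\mathcal S$ with*
$$\log|\mathcal M|\le\exp(C\log^3d),\qquad \sup_{\mu\in\mathcal S}\min_{\lambda\in\mathcal M}\mathrm{KL}(\mu\|\lambda)\le d^{-8}.$$

Both proofs are in Appendix C. The difficulty in Theorem 3 is a circularity. The score of $\mu$ has a short description in an eigenbasis of $L^2(\mu)$, but that basis depends on the unknown $\mu$. We run the Langevin dynamics of $\mu$ for a bounded time from a coarse approximation, and compress its output as a function of the driving noise. This yields a better reference measure and halves the error. Restarting at each scale keeps the expansion of the nonconvex dynamics bounded.

## 4 Related work

The bounds of [1] are stated in terms of the importance weights of a given proposal. The same is true of the bound in [4] for independent Metropolis–Hastings. Del Bono et al. [6] analyze training and local moves for the Curie–Weiss model, and [5] reviews the area. Theorem 1 optimizes over all learners and charges for the training.

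Under A3, annealing estimates the mass of each mode in polynomial time [7]. Theorem 1(i) is therefore a limitation of learned independent proposals. Under A2 those guarantees do not apply, because nothing is assumed about tempered or tilted versions of a mode. The bounds of Guo et al. [8] depend on the action of the whole annealing path. Lee and Santana-Gijzen [9] sample from known mode locations, assuming Poincaré inequalities along a whole family of tilts. Koehler et al. [10] need only local functional inequalities, but start from samples of the target itself. Without mode locations, exponentially many queries can be necessary [11].

Algorithm 2 is assembled from known parts: the Gaussian augmentation of the proximal sampler [12], annealed importance sampling [13], and i-SIR on an extended space [14]. Stochastic normalizing flows [15] and recent diffusion-based kernels [16, 17] also use noisy path proposals. What is new here is the bound on the cost of learning.

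The closest entropy estimates are those of Bizeul and Klartag [18] for Lipschitz functions under a *fixed* log-concave measure. Low-frequency truncation and packing by regularized random functions both appear there. In Theorem 3 the measure is the unknown and need not be log-concave. Counting eigenvalues through hypercontractivity follows Milman [19], and Lemma 5 is a standard argument going back to Barron and Cover [20].

## 5 Conclusions and further research directions

With optimal training, Ex²MCMC has subexponential cost, and no architecture improves the exponent $1/3$. Making the global move after adding noise brings the cost down to quasi-polynomial, for a much larger class of modes.

Three questions remain. Is polynomial query complexity possible under A2? What is the right dependence on $\kappa$, given that our constant $C$ in Theorem 2 is at least exponential in it? Finally, Algorithm 1 searches a very large finite family. For which targets can that search be made computationally efficient?

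## References

1. S. Samsonov, E. Lagutin, M. Gabrié, A. Durmus, A. Naumov, E. Moulines. Local-Global MCMC kernels: the best of both worlds. NeurIPS, 2022.
2. M. Gabrié, G. Rotskoff, E. Vanden-Eijnden. Adaptive Monte Carlo augmented with normalizing flows. PNAS, 2022.
3. L. Del Debbio, J. Marsh Rossney, M. Wilson. Efficient modeling of trivializing maps for lattice φ⁴ theory using normalizing flows. Phys. Rev. D, 2021.
4. L. Grenioux, A. Durmus, E. Moulines, M. Gabrié. On sampling with approximate transport maps. ICML, 2023.
5. M. Gabrié. Leveraging generative models to assist Monte Carlo sampling. arXiv:2608.07648.
6. L. Del Bono, F. Ricci-Tersenghi, F. Zamponi. Performance of machine-learning-assisted Monte Carlo in sampling from simple statistical physics models. 2025.
7. R. Ge, H. Lee, J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. STOC, 2020.
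8. W. Guo, M. Tao, Y. Chen. Complexity analysis of normalizing constant estimation. arXiv:2502.04575.
9. H. Lee, M. Santana-Gijzen. Sampling from multimodal distributions with warm starts. arXiv:2512.17977.
10. F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. COLT, 2025.
11. R. Ge, H. Lee, A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. NeurIPS, 2018.
12. Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
13. R. Neal. Annealed importance sampling. Stat. Comput., 2001.
14. C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. JRSS B, 2010.
15. H. Wu, J. Köhler, F. Noé. Stochastic normalizing flows. NeurIPS, 2020.
16. H. Chen, S. Liu, J. Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631.
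17. M. Hill. Exact global MCMC with denoising diffusion. arXiv:2609.00279.
18. P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
19. E. Milman. Spectral estimates, contractions and hypercontractivity. J. Spectr. Theory, 2018.
20. A. Barron, T. Cover. Minimum complexity density estimation. IEEE Trans. Inf. Theory, 1991.
21. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
22. M. Ledoux. Spectral gap, logarithmic Sobolev constant, and geometric bounds. Surveys Diff. Geom., 2004.
23. C. Andrieu, A. Lee, S. Power, A. Wang. Explicit convergence bounds for Metropolis Markov chains. Ann. Appl. Probab., 2024.
24. F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Related Fields, 1997.
25. B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. J. Stat. Phys., 1994.
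26. D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.

## A Preliminary lemmas

Constants in this appendix may depend on $K$. We use the standard consequences of the log-Sobolev inequality [21]: the Poincaré and Talagrand inequalities, Gaussian concentration, hypercontractivity, exponential decay of KL along the Langevin diffusion, and stability under products and convolution.

### A.1 Local chains and training

**Lemma 4.** *Let $W\in\mathcal L(K)$.*

*(a) $|\nabla W(x)|\le C(\sqrt d+|x|)$ and $e^{-C(d+|x|^2)}\le\pi_W(x)\le e^{Cd-c|x|^2}$.*

*(b) RWM for $\pi_W$ has spectral gap at least $c/d$.*

*(c) Run it for $d^4$ steps from a point $x$ with $|x|\le d^{0.6}$. Its final law is within $e^{-d}$ of $\pi_W$ in total variation. With probability at least $1-e^{-d}$, all states and proposals have norm at most $d^{0.7}$.*

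*Proof.* (a) The gradient is $K$-Lipschitz and has mean zero, which gives the first bound. The ball of radius $2\sqrt{Kd}$ has mass at least $1/2$ and volume at most $e^{Cd}$. It therefore contains a point of density at least $e^{-Cd}$, and the gradient bound gives the lower estimate. For the upper estimate, integrate
$$\pi_W(x+u)+\pi_W(x-u)\ge2\pi_W(x)e^{-K|u|^2/2}$$
over $u\in[-1,1]^d$ and use Gaussian concentration of the norm.

(b) The Poincaré inequality and $\nabla^2W\succeq-KI$ imply a Cheeger constant of at least $c$ [22]. For a $K$-smooth potential with such a Cheeger constant, [23] shows that RWM at this scale moves with probability at least $c$ from every point and has conductance at least $c/\sqrt d$. Cheeger's inequality gives the gap.

(c) The first move occurs within $d^3$ steps, except with probability $e^{-cd^3}$. Given its time, its destination has density at most
$$Cd^{d/2}\,\pi_W(\cdot)/\pi_W(x)\le e^{Cd^{1.2}}\pi_W(\cdot).$$
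Later steps preserve this bound. Both claims now follow from (b) and Gaussian concentration. ∎

Assume A1 and A2, and let $\mathsf B_j=\{|x-z_j|\le2d^{0.7}\}$. By Lemma 4(a),
$$\pi_j(\mathsf B_j^c)\le e^{-d},\qquad 1\le\frac{\pi}{q_j\pi_j}\le1+e^{-d}\ \text{ on }\mathsf B_j.\tag{2}$$
Thus RWM for $\pi$ and RWM for $\pi_j$ can be coupled to disagree with probability at most $e^{-d}$ per step inside $\mathsf B_j$. If $n\le e^{d/4}$, Lemma 4(c) lets us treat the final states in Algorithm 1 as independent exact samples from the $\pi_j$, outside an event of probability $e^{-d/2}$. This covers both uses below.

**Lemma 5.** *Let $\mu$ and the members of a finite set $\mathcal M$ have potentials in $\mathcal L(K)$. Let $\hat\lambda$ maximize over $\mathcal M$ the likelihood of $n\ge d^{20}(1+\log|\mathcal M|)$ independent samples $X_i\sim\mu$. With probability at least $1-Cd^{-3}$,*
$$\mathrm{Bh}(\mu,\hat\lambda)\le\min_{\lambda\in\mathcal M}\mathrm{KL}(\mu\|\lambda)+d^{-8}.$$

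*Proof.* We have $\mathbb E\prod_i\sqrt{\lambda/\mu}(X_i)=e^{-n\mathrm{Bh}(\mu,\lambda)}$. By Markov's inequality and a union bound, with probability at least $1-e^{-d}$ every $\lambda\in\mathcal M$ satisfies
$$\mathrm{Bh}(\mu,\lambda)\le\frac{d+\log|\mathcal M|}{n}+\frac1{2n}\sum_i\log\frac\mu\lambda(X_i).$$
The sum for $\hat\lambda$ is at most the sum for the KL minimizer. The terms of the latter have variance at most $Cd$, by the Poincaré inequality and Lemma 4(a). Chebyshev's inequality concludes. ∎

### A.2 From overlap to relaxation

Let $\bar\pi$ and $\bar\lambda$ be equivalent laws on some space, with $w=d\bar\pi/d\bar\lambda$. Let $\omega\mapsto x(\omega)$ send $\bar\pi$ to $\pi$. Let $\mathsf P$ be the kernel that draws $\omega$ from $\bar\pi$ given $x$, applies i-SIR with $N=2$, and projects back. This covers Algorithm 2, and also $\mathsf P_2$ by taking $\omega=x$. Put $\bar\pi_j(d\omega)=(\pi_j/\pi)(x(\omega))\,\bar\pi(d\omega)$.

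**Lemma 6.** *Assume A1 and A2, and let $\mathsf R$ be RWM. If $\bar\pi_j(w\le\Theta)\ge1/2$ for all $j$, then $t_{\rm rel}(\mathsf P\mathsf R)\le C(d+\Theta)$.*

*Proof.* Write $\mathcal E$ for Dirichlet forms, set $G=\{w\le\Theta\}$, and view $f(x)$ as a function of $\omega$. Superadditivity of the minimum in the Metropolis rule and Lemma 4(b) give
$$\mathcal E_{\mathsf R}(f)\ge\frac cd\sum_jq_j\mathrm{Var}_{\pi_j}f.$$
The i-SIR step moves from $\omega$ to $d\omega'$ with probability $\bar\pi(d\omega')/(w(\omega)+w(\omega'))$. Hence
$$\mathcal E_{\mathsf P}(f)\ge\frac1{4\Theta}\sum_{i,j}q_iq_jI_{ij},\qquad I_{ij}=\iint_{G\times G}(f(\omega)-f(\omega'))^2\,\bar\pi_i(d\omega)\bar\pi_j(d\omega').$$
Since $\bar\pi_i(G)\bar\pi_j(G)\ge1/4$, we have $\frac14(\pi_if-\pi_jf)^2\le3(\mathrm{Var}_{\pi_i}f+\mathrm{Var}_{\pi_j}f+I_{ij})$. The law of total variance then gives $\mathcal E_{\mathsf R}+\mathcal E_{\mathsf P}\ge\delta\,\mathrm{Var}_\pi$ with $\delta=c/(d+\Theta)$.

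Both kernels are positive self-adjoint contractions, because $\mathsf R$ is lazy and i-SIR is the marginal of a two-stage Gibbs sampler [1, Appendix A.2]. For centered $f$ and $g=\mathsf Rf$, the spectral theorem gives
$$\|f\|_\pi^2-\|\mathsf Pg\|_\pi^2\ge\mathcal E_{\mathsf R}(g)+\mathcal E_{\mathsf P}(g)\ge\delta\|\mathsf Pg\|_\pi^2 .$$
Thus $\|\mathsf P\mathsf Rf\|_\pi^2\le\|f\|_\pi^2/(1+\delta)$. ∎

### A.3 Compression under a fixed measure

**Lemma 7.** *Let $\rho=\pi_W$, where $W\in\mathcal L(K)$ in dimension $n\ge d$. Let $\mathcal H$ be a set of smooth maps $\mathbb R^n\to\mathbb R^a$, $a\le n$, with $\|\nabla^ih\|_\rho\le R$ for $0\le i\le m$. Let $k\ge1$ and $0<\varepsilon\le R$. Then $\mathcal H$ has a partition into at most $\exp\{n^{m+Ck}\log(CmR/\varepsilon)\}$ cells such that every difference $h$ of two maps in one cell satisfies*
$$\|\nabla^ih\|_\rho\le\varepsilon+k^{-(m-i)/2}\|\nabla^mh\|_\rho,\qquad0\le i<m .$$

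*Proof.* Let $\mathcal A=-\Delta+\nabla W\cdot\nabla$ and $P_s=e^{-s\mathcal A}$. Let $\Pi$ be the spectral projection of $\mathcal A$ on $[0,k]$. We first bound its rank.

Wang's Harnack inequality [24] states that, for $q\ge2$ and with $C$ independent of $q$,
$$|P_1f(x)|^q\le e^{C|x-x'|^2}P_1|f|^q(x').$$
Integrating $x'$ over the ball of radius $2\sqrt{Kn}$ gives
$$|P_1f(x)|\le\big(2e^{C(n+|x|^2)}\big)^{1/q}\|f\|_{L^q(\rho)}.$$
Take $q$ to be a large constant multiple of $n$. By concentration, the squared prefactor has $\rho$-integral at most $C$. By hypercontractivity, $P_s$ is a contraction from $L^2(\rho)$ to $L^q(\rho)$ for $s=C\log n$.

A unit vector in the range of $\Pi$ equals $P_{1+s}g$ with $\|g\|_\rho\le e^{k(1+s)}$. So every finite orthonormal family $(\phi_i)$ in that range satisfies
$$\sum_i\phi_i(x)^2=\sup_{|u|=1}\Big(\sum_iu_i\phi_i(x)\Big)^2\le e^{2k(1+s)}\big(2e^{C(n+|x|^2)}\big)^{2/q}.$$
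Integration gives $\operatorname{rank}\Pi\le n^{Ck}$.

Apply $\Pi$ entrywise. The vectors $(\Pi\nabla^ih)_{i<m}$ lie in a Euclidean ball of radius $\sqrt mR$ and dimension at most $n^{m+Ck}$. Partition this ball into sets of diameter at most $\varepsilon$, using the volume bound. For a difference $h$ within a cell, iterate
$$\|\nabla^ih\|_\rho^2\le\|\Pi\nabla^ih\|_\rho^2+k^{-1}\|\nabla^{i+1}h\|_\rho^2.\qquad∎$$

## B Proofs of Section 2

### B.1 Comparison of divergences

The measures in Theorem 1 can have exponentially small overlap, so we cannot pass between them using bounded density ratios. We use a coupling instead.

Fix a two-sided Brownian motion $B$. For $U\in\mathcal U$, let $X^U$ be the stationary solution of $dX_s=-\nabla U(X_s)\,ds+\sqrt2\,dB_s$. By contraction it is the limit of solutions started at times tending to $-\infty$, so these processes are jointly stationary. Put $\Delta(U,V)=\|X_0^U-X_0^V\|_2$.

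**Lemma 8.** *For $U,V\in\mathcal U$,*
$$\Delta(U,V)^2\asymp\mathrm{Var}_{\pi_U}(U-V)\asymp\mathrm{KL}(\pi_U\|\pi_V)\asymp\mathrm{Bh}(\pi_U,\pi_V).$$

*Proof.* Let $v=\nabla(U-V)$, $D=X^V-X^U$ and $F_s=\int_{-\infty}^se^{u-s}v(X_u^U)\,du$. Then
$$D'=-HD+v(X^U),\qquad F'=-F+v(X^U),$$
where $H_s$ is the average of $\nabla^2V$ on the segment $[X^U_s,X^V_s]$. Therefore
$$(D-F)'=-H(D-F)+(I-H)F=-(D-F)+(I-H)D .$$
Let $a=\sup\|\nabla^2V-I\|$. Variation of constants and stationarity give
$$\|D_0-F_0\|_2\le\kappa a\|F_0\|_2,\qquad\|D_0-F_0\|_2\le a\|D_0\|_2.\tag{3}$$
Hence $\|D_0\|_2\asymp\|F_0\|_2$.

Let $\mathcal A=-\Delta+\nabla U\cdot\nabla$ act entrywise in $L^2(\pi_U)$. Reversibility and the spectral theorem give $\|F_0\|_2^2=\langle v,(\mathcal A+I)^{-1}v\rangle$. The Helffer–Sjöstrand formula [25] reads
$$\mathrm{Var}_{\pi_U}(U-V)=\langle v,(\mathcal A+\nabla^2U)^{-1}v\rangle.$$
These two quantities agree within a factor $\kappa$, and exactly when $\pi_U=\gamma$. This proves the first equivalence.

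Now let $U_\beta=(1-\beta)U+\beta V$ and $\psi(\beta)=\log\int e^{-U_\beta}$. Because $\Delta(\cdot,\cdot)$ is symmetric,
$$\beta^2\psi''(\beta)=\mathrm{Var}_{\pi_{U_\beta}}(U-U_\beta)\asymp\Delta(U,U_\beta)^2\asymp\beta^2\psi''(0).$$
It remains to apply Taylor's formula to
$$\mathrm{KL}(\pi_U\|\pi_V)=\psi(1)-\psi(0)-\psi'(0),\qquad \mathrm{Bh}(\pi_U,\pi_V)=\tfrac12\psi(0)+\tfrac12\psi(1)-\psi(\tfrac12).\qquad∎$$

### B.2 Proof of Theorem 1(ii)

**Lemma 9.** *For $1\le k\le\sqrt d$, there is a set $\mathcal V\subset\mathcal U$ with $\log|\mathcal V|\le d^{Ck}$ such that $\min_{V\in\mathcal V}\mathrm{KL}(\pi_U\|\pi_V)\le Cd/k^2$ for all $U\in\mathcal U$.*

*Proof.* For $V\in\mathcal U$, apply Lemma 7 to $\mathcal H=\mathcal U$ with $\rho=\pi_V$, $m=2$ and $\varepsilon=\sqrt d/k$. This gives at most $\exp(d^{Ck})$ representatives $W\in\mathcal U$. Every $U\in\mathcal U$ has one with $\|U-W\|_{\pi_V}\le r:=C\sqrt d/k$, where $r\ge1$.

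Build a tree with root $|x|^2/2$, in which the children of $V$ are the potentials $V+d^{-4}(W-V)\in\mathcal U$. Let $\mathcal V$ consist of the nodes of depth at most $d^6$.

Fix $U$ and put $\Phi(V)=\mathrm{KL}(\pi_V\|\pi_U)$. Along $V_\eta=V+\eta(W-V)$,
$$\frac{d}{d\eta}\Phi(V_\eta)=-\mathrm{Cov}_{\pi_{V_\eta}}(W-V,\,U-V_\eta).$$
The second derivative is a variance plus a third joint cumulant of functions bounded by $C|x|^2$, so it is at most $Cd^3$.

Suppose that $\sigma^2=\mathrm{Var}_{\pi_V}(U-V)\ge4r^2$, and take for $W$ the representative of $U$. The first derivative at $0$ is at most $-\sigma^2+r\sigma\le-2$. The corresponding child therefore lowers $\Phi$ by at least $d^{-4}$. Since $\Phi\le Cd$ at the root and $\Phi\ge0$, some $V\in\mathcal V$ has $\mathrm{Var}_{\pi_V}(U-V)<4r^2$. Lemma 8 concludes. ∎

Run Algorithm 1 with $t=0$, $\mathcal M=\{\pi_V:V\in\mathcal V\}$ and $k=p/C_0$. For a large constant $C_0$, this uses at most $d^p$ queries. If $p<C_0$, take instead $\lambda_j=\gamma(\cdot-z_j)$, which needs no queries.

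By Lemmas 5, 8 and 9, with probability at least $1-1/d$ we have $\mathrm{KL}(\pi_j\|\lambda_j)\le E:=Cd/p^2$ for all $j$. The positive part of $\log(\pi_j/\lambda_j)$ has $\pi_j$-mean at most $E+1$. By Markov's inequality and (2),
$$\pi_j\big(\pi/\lambda\le2d\,e^{4(E+1)}\big)\ge1/2.$$
Lemma 6 completes the proof. ∎

### B.3 Proof of Theorem 1(i)

Set $k=12\lceil p+7\rceil$, $s=\sqrt d/k$ and $\tau=k/d$. Note that $k\asymp p$ and $k\le d^{0.6}$. Write $\mathrm{sd}$ for standard deviation under $\gamma$.

**Lemma 10.** *There is a finite set $\mathcal F$ of $C^\infty$ functions, vanishing near $0$, with $\log|\mathcal F|\ge d^{p+6}$ and the following properties.*

*(a) For distinct $f,f'\in\mathcal F$, we have $\|\nabla^2f\|\le C$, $\mathrm{sd}(f)\le3s$ and $\mathrm{sd}(f-f')\ge s/5$.*

*(b) At each point of $\mathbb R^d$, the members of $\mathcal F$ have at most $\exp(d^4)$ distinct germs.*

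*Proof.* **Step 1: a random function.** Let $T_i$ be independent $i$-tensors with independent standard Gaussian entries, and set
$$G(z)=e^{-|z|^2/2}\sum_{i\ge0}\langle T_i,z^{\otimes i}\rangle/\sqrt{i!}.$$
This field is stationary, with covariance $e^{-|z-z'|^2/2}$. Let
$$\Lambda=\sup_{z\ne0}\frac{|G(z)-G(0)-\langle\nabla G(0),z\rangle|}{|z|^2}.$$
The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{|z|\le r}|G(z)-G(0)|\le2r\sqrt d,\qquad \mathbb E\sup_{|u|\le1}|\langle T_i,u^{\otimes i}\rangle|\le2i\sqrt d\quad(i\ge1).$$
Use the first bound on dyadic shells for $|z|\ge1$, and the second in the series for $|z|\le1$. This gives $\mathbb E\Lambda\le C\sqrt d$. By Taylor's formula and $\mathbb E(\partial_u^2G)^2=3$, each Gaussian variable in the supremum has variance at most $1$. Gaussian concentration yields $\mathbb P(\Lambda>C_1\sqrt d)\le e^{-d}$.

Put $g(x)=sG(\sqrt\tau x)$, and let $\ell_x$ be its affine Taylor approximation at $x$. Let $A$ be the set of points $x$ such that
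$$\tfrac d2\le|x|^2\le2d,\qquad|g(x)|\le d,\qquad|\nabla g(x)|\le2\sqrt d,$$
and $|g(y)-\ell_x(y)|\le C_1|y-x|^2$ for all $y$. Since $s\tau=d^{-1/2}$, stationarity and Gaussian tail bounds give $\mathbb E\gamma(A^c)\le e^{-cd}$. By the Cauchy–Schwarz and Markov inequalities, the event
$$\Omega=\Big\{\|g\|_\gamma\le2s,\ \ \int_{A^c}(d^2+g^2)\,d\gamma\le d^{-4}\Big\}$$
has probability at least $1/2$.

**Step 2: a bounded Hessian.** Fix $g\in\Omega$. For $x,x'\in A$ and all $y$,
$$\ell_x(y)-C_1|y-x|^2\le\ell_{x'}(y)+C_1|y-x'|^2.$$
By Wells' extension theorem (see [26]), this condition yields a function on $\mathbb R^d$ with $2C_1$-Lipschitz gradient whose value and gradient agree with those of $g$ on $A$. On the ball of radius $3\sqrt d$, its value is $O(d)$ and its gradient is $O(\sqrt d)$.

Convolve it with $\varphi_{d^{-4}}$. Then multiply by a fixed smooth function of $|x|^2/d$, equal to $1$ on $[1/2,2]$ and supported in $[1/4,4]$. The result $f_0$ satisfies
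$$|f_0|\le Cd,\quad|\nabla f_0|\le C\sqrt d,\quad\|\nabla^2f_0\|\le C,\quad\|\nabla^3f_0\|\le Cd^2,\quad\|f_0-g\|_\gamma\le Cd^{-2}.$$

**Step 3: finitely many germs.** Let $h=d^{-b_0}$, with $b_0$ a large absolute constant. For $0\le i\le d$, consider the grid of cubes with vertices in $h\big(\mathbb Z^d+\frac i{d+1}(1,\dots,1)\big)$.

Choose a smooth 1-periodic $\chi:\mathbb R\to[0,1]$ that vanishes near $\mathbb Z$ and equals $1$ at distance at least $1/(2d+2)$ from $\mathbb Z$, with $|\chi'|\le Cd$ and $|\chi''|\le Cd^2$. Set
$$\chi_i(x)=\prod_{a=1}^d\chi\Big(\frac{x_a}h-\frac i{d+1}\Big).$$
Each coordinate makes a factor smaller than $1$ for at most one $i$, so some $\chi_i(x)$ equals $1$. Hence $\theta_i=\chi_i/\sum_{i'}\chi_{i'}$ is a partition of unity with $\|\nabla^m\theta_i\|\le d^{O(1)}h^{-m}$ for $m\le2$.

On each cube of grid $i$, let $P_i$ be the quadratic Taylor polynomial of $f_0$ at the center, with coefficients rounded to the nearest multiple of $h^3$. Then $\|\nabla^m(P_i-f_0)\|\le d^{O(1)}h^{3-m}$ for $m\le2$. None of the exponents $O(1)$ depends on $b_0$.

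The function $f=\sum_i\theta_iP_i$ is smooth, since $\theta_i$ vanishes near the walls of grid $i$, and it vanishes near $0$. For $b_0$ large, $f-f_0$ and its first two derivatives are bounded by $d^{-3}$. In particular $\|f-g\|_\gamma\le1/d$.

The germ of $f$ at a given point is determined by at most $d+1$ polynomials. Each has $O(d^2)$ coefficients, and each coefficient takes $d^{O(b_0)}$ values. This proves (b).

**Step 4: many separated functions.** For $S\subset\{1,\dots,d\}$, let $\Pi_S$ project $L^2(\gamma)$ onto the functions that are odd in each coordinate of $S$ and even in the others. Averaging the covariance of $g$ over sign changes gives
$$\mathbb E\|\Pi_Sg\|_\gamma^2=s^2\alpha^{|S|}(1-\alpha)^{d-|S|},\qquad\alpha=\tfrac12\big(1-(1+4\tau)^{-1/2}\big)=(1+o(1))\,k/d.$$
Let $\Pi=\sum_{k/4\le|S|\le2k}\Pi_S$. Chebyshev's inequality for the binomial law gives $\mathbb E\|\Pi g\|_\gamma^2\ge s^2/2$.

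The covariance operator of $g$ commutes with each $\Pi_S$, and its trace on that block is at most $s^2/\binom d{|S|}$. So the covariance eigenvalues $\sigma_i$ of $\Pi g$ are at most $s^2/Q$, where $Q=d^{k/12}\ge d^{p+7}$. For any fixed $\phi\in L^2(\gamma)$, Chernoff's bound with $u=Q/(2s^2)$ gives
$$\mathbb P(\|\Pi g-\phi\|_\gamma\le s/4)\le e^{us^2/16}\prod_i(1+2u\sigma_i)^{-1/2}\le e^{-3Q/32}.$$
Hence $\Omega$ contains at least $\frac12e^{3Q/32}$ functions whose images under $\Pi$ are $s/4$-separated. Apply Steps 2 and 3 to them. Since $\Pi$ annihilates constants and $1/d=o(s)$, property (a) follows. ∎

*Proof of Theorem 1(i).* Let $U_f=|x|^2/2+\varepsilon f$, where $\varepsilon$ is a small constant such that $U_f\in\mathcal U$. Apply (3) with $U=|x|^2/2$ and $V=U_f$. The variable $F_0=F_0^f$ is then linear in $f$, with $\|F_0^f\|_2=\varepsilon\,\mathrm{sd}(f)$. For $\varepsilon$ small enough, $\|D_0^f-F_0^f\|_2\le\varepsilon s/20$. Thus $\Delta(U_f,U_{f'})\ge\varepsilon s/10$ for $f\neq f'$. By Lemma 8,
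$$\mathrm{Bh}(\pi_{U_f},\pi_{U_{f'}})\ge4b,\qquad b:=c\,d/p^2\le d/2 .$$

Suppose that a density $\lambda$ satisfies $\mathrm{Bh}(\lambda,\pi_{U_f})\le b$ for $n$ members $f$. Cauchy–Schwarz, applied to $\sqrt\lambda$ and the sum of their square-root densities, gives
$$n^2e^{-2b}\le n+n(n-1)e^{-4b},\qquad\text{so}\qquad n\le e^{2b}+1.$$

Fix $z$ with $|z|=d$, and take the targets $\tilde\pi^f(x)=e^{-U_f(x-z)}+e^{-U_f(x+z)}$. Apply the last bound to two translates of $\lambda$. It shows that
$$\int\sqrt{\pi^f\lambda}\le\sqrt2\,e^{-b}\tag{4}$$
for all but $2(e^{d}+1)$ members $f$.

Once its random seed is fixed, the learner has at most $\exp(2d^{p+4})$ possible outputs on these targets, by Lemma 10(b). Since $\log|\mathcal F|\ge d^{p+6}$, its output violates (4) for a fraction at most $e^{-d}$ of the targets. Averaging over the seed gives one target $\pi=\pi^f$ for which (4) holds with probability at least $1-e^{-d}$.

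On this event, let $w=\pi/\lambda$. The stationary probability that $\mathsf P_N$ moves is at most
$$(N-1)\iint\frac{w(x')}{w(x)+w(x')}\,\pi(dx)\lambda(dx')\le\frac N2\Big(\int\sqrt{\pi\lambda}\Big)^2\le Ne^{-2b}.$$
Let $\mathsf H=\{\langle x,z\rangle>0\}$. By (2), $\pi(\mathsf H)=1/2+O(e^{-d})$, and a local kernel crosses the boundary of $\mathsf H$ with stationary probability at most $2e^{-d}$.

Apply the definition of $t_{\rm rel}$ to the centered indicator of $\mathsf H$. For the stationary chain and $n=t_{\rm rel}$, it gives $\mathbb P(X_0\in\mathsf H,X_n\notin\mathsf H)\ge1/9$. A union bound over the $n$ steps yields $t_{\rm rel}\,(Ne^{-2b}+2e^{-d})\ge1/9$. Hence $Nt_{\rm rel}\ge e^{2b}/18$. ∎

## C Proofs of Section 3

### C.1 Regularity of noised potentials

For $\mu\in\mathcal S$, write $V_\mu=-\log\mu$.

**Lemma 11.** *For every $\mu\in\mathcal S$, unit vector $u$ and $m\ge1$, we have $\sup_y\|\nabla^m\partial_uV_\mu(y)\|_F\le(Cm)^m$.*

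*Proof.* Let $\mu=\pi_U*\varphi_t$ and $\nu_y(x)\propto e^{-U(x)}\varphi_t(x-y)$. Then $\nabla V_\mu(y)=(y-\int x\,d\nu_y)/t$. The potential of $\nu_y$ has Hessian between $\kappa I$ and $3\kappa I$, so $\nu_y$ has Poincaré constant at most $1$.

We use the known device of iterating the Poincaré inequality on Appell polynomials. Fix $y$ and write $d\nu_{y+t\theta}/d\nu_y=e^{\langle\theta,x\rangle-\psi(\theta)}$. For a symmetric $m$-tensor $S$, let
$$P_S(x)=\big\langle S,\nabla_\theta^m e^{\langle\theta,x\rangle-\psi(\theta)}\big|_{\theta=0}\big\rangle.$$
This polynomial satisfies $\nabla^mP_S=m!\,S$. Since $\int\nabla_x^ie^{\langle\theta,x\rangle-\psi(\theta)}d\nu_y=\theta^{\otimes i}$, its derivatives of every order $i<m$ have mean zero. Applying the Poincaré inequality $m$ times gives $\|P_S\|_{\nu_y}\le m!\,\|S\|_F$. Therefore
$$\Big\langle S,\nabla_y^m\!\int\langle u,x\rangle\,d\nu_y\Big\rangle=t^{-m}\,\mathrm{Cov}_{\nu_y}(\langle u,x\rangle,P_S)\le t^{-m}m!\,\|S\|_F.$$
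The claim follows by duality. ∎

The cases $m=1,2$, and stability of the log-Sobolev inequality under convolution, give
$$V_\mu\in\mathcal L(C),\qquad\|\nabla^2V_\mu(y)-\nabla^2V_\mu(y')\|_F\le C|y-y'|.\tag{5}$$

**Lemma 12.** *For every $\rho\in\mathcal S$, the class $\mathcal S$ has a partition into at most $\exp\exp(C\log^3d)$ cells such that, for $\mu,\mu'$ in one cell,*
$$\|\nabla(V_\mu-V_{\mu'})\|_\rho+\|\nabla^2(V_\mu-V_{\mu'})\|_\rho\le d^{-6}.$$

*Proof.* Let $C_2$ be the constant of Lemma 11. Apply Lemma 7 to the maps $\nabla V_\mu$, with
$$m=\lceil8\log d\rceil,\qquad k=(eC_2m)^2,\qquad\varepsilon=d^{-7},\qquad R=C\sqrt d\,(C_2m)^m.$$
For $i\in\{0,1\}$, the remainder term is at most $2\sqrt d\,(C_2m)^mk^{-(m-1)/2}=2\sqrt{dk}\,e^{-m}\le d^{-7}$. ∎

### C.2 Proof of Theorem 3

For $\mathcal C\subset\mathcal S$, define
$$\operatorname{diam}\mathcal C=\sup_{\mu,\mu'\in\mathcal C}\|\nabla V_\mu-\nabla V_{\mu'}\|_\mu .$$

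**Lemma 13.** *If $\operatorname{diam}\mathcal C\le r$ and $r\ge d^{-5}$, then $\mathcal C$ has a partition into at most $\exp\exp(C\log^3d)$ cells of diameter at most $r/2$.*

*Proof.* Let $\delta>0$ be a small constant, chosen at the end. We refine the partition three times.

**Step 1: agreement under a reference measure.** Pick $\rho\in\mathcal C$ and partition $\mathcal C$ by Lemma 12. Fix a cell $\mathcal C'$ and a member $\mu_1\in\mathcal C'$.

**Step 2: agreement in Wasserstein distance.** For $\mu\in\mathcal C$, let $Y^\mu$ solve
$$dY_s=-\nabla V_\mu(Y_s)\,ds+\sqrt2\,dB_s,$$
with the same $Y_0\sim\rho$ and the same $B$ for every $\mu$. The process $Y^\rho$ is stationary.

The log-Sobolev inequality for $\mu$ gives $\mathrm{KL}(\rho\|\mu)\le Cr^2$. By decay of KL and Talagrand's inequality, there is a time $T=T(\kappa,\delta)$ such that
$$\mathcal W_2(\mathrm{Law}(Y_T^\mu),\mu)\le\delta r.\tag{6}$$
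Below, $C_T$ depends only on $\kappa$ and $T$. The field $\nabla V_\mu$ is $C$-Lipschitz and $\|\nabla V_\mu-\nabla V_\rho\|_\rho\le r$. Gronwall's lemma therefore gives $\|Y_s^\mu-Y_s^\rho\|_2\le C_Tr$ for $s\le T$.

Discretize with $n_0=d^{14}$ steps of size $\eta=T/n_0$:
$$\hat Y^\mu_0=Y_0,\qquad \hat Y_{l+1}^\mu=\hat Y_l^\mu-\eta\nabla V_\mu(\hat Y_l^\mu)+\sqrt{2\eta}\,\xi_{l+1},$$
where the $\xi_l$ are the normalized increments of $B$. Over one step, the diffusion moves by at most $C_T\sqrt{d\eta}$ in $L^2$. Gronwall's lemma again gives
$$\|\hat Y_l^\mu-Y_{l\eta}^\mu\|_2\le C_T\sqrt{d\eta}\le\delta r,\qquad\|\hat Y_l^\mu-Y_{l\eta}^\rho\|_2\le C_Tr.\tag{7}$$

For $\mu\in\mathcal C'$, regard $F^\mu=\hat Y_{n_0}^\mu-\hat Y_{n_0}^{\mu_1}$ as a function of $(Y_0,\xi_1,\dots,\xi_{n_0})$. This vector has law $\bar\rho=\rho\otimes\gamma^{\otimes n_0}$, which does not depend on $\mu$. We claim that
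$$\|F^\mu\|_{\bar\rho}+\|\nabla F^\mu\|_{\bar\rho}\le C_Tr.\tag{8}$$
The first term is controlled by (7). For the second, put $H_l^\mu=\nabla^2V_\mu(\hat Y_l^\mu)$. Compare both $H_l^\mu$ and $H_l^{\mu_1}$ with the corresponding Hessians at $Y_{l\eta}^\rho\sim\rho$. By (5), (7) and Step 1,
$$\big(\mathbb E\|H_l^\mu-H_l^{\mu_1}\|_F^2\big)^{1/2}\le C_Tr+d^{-6}\le C_Tr .$$
Let $G_l^\mu=(I-\eta H_{n_0-1}^\mu)\cdots(I-\eta H_l^\mu)$. The Jacobian of $\hat Y_{n_0}^\mu$ is $G_0^\mu$ with respect to $Y_0$, and $\sqrt{2\eta}\,G_l^\mu$ with respect to $\xi_l$. Each factor has operator norm at most $1+C\eta$, so telescoping gives
$$\|G_l^\mu-G_l^{\mu_1}\|_F\le e^{CT}\eta\sum_{i<n_0}\|H_i^\mu-H_i^{\mu_1}\|_F .$$
The norm $\|\nabla F^\mu\|_F$ is at most $\sqrt{1+2T}$ times this right-hand side. This proves (8).

The potential of $\bar\rho$ belongs to $\mathcal L(C)$ in dimension $d(n_0+1)$. Apply Lemma 7 to the maps $F^\mu$, with $m=1$, $R=C_Tr$, $\varepsilon=\delta r/2$ and $k=(4C_T/\delta)^2$. This splits $\mathcal C'$ into at most $\exp(d^{C(\kappa,\delta)})$ cells, within which $\|F^\mu-F^{\mu'}\|_{\bar\rho}\le\delta r$. By (6) and (7), any two members of such a cell $\mathcal C''$ satisfy
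$$\mathcal W_2(\mu,\mu')\le5\delta r .$$

**Step 3: agreement under the improved reference measure.** Pick $\rho'\in\mathcal C''$ and partition $\mathcal C''$ by Lemma 12 applied to $\rho'$. Let $\mu,\mu'$ lie in one final cell. The field $\nabla V_\mu-\nabla V_{\mu'}$ is $C_3$-Lipschitz, where $C_3$ depends only on $\kappa$. Hence
$$\|\nabla V_\mu-\nabla V_{\mu'}\|_\mu\le\|\nabla V_\mu-\nabla V_{\mu'}\|_{\rho'}+C_3\mathcal W_2(\mu,\rho')\le d^{-6}+5C_3\delta r .$$
This is at most $r/2$ for $\delta=1/(20C_3)$. ∎

*Proof of Theorem 3.* By (5) and Lemma 4(a), $\operatorname{diam}\mathcal S\le C\sqrt d$. Apply Lemma 13 to every cell for $O(\log d)$ rounds. This gives at most $\exp\exp(C\log^3d)$ cells of diameter at most $d^{-5}$. Let $\mathcal M$ contain one member of each cell. Within a cell, the log-Sobolev inequality gives $\mathrm{KL}(\mu\|\lambda)\le Cd^{-10}\le d^{-8}$. ∎

### C.3 Proof of Theorem 2

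Run Algorithm 1 with $t=1/(2\kappa)$ and the family of Theorem 3. This takes at most $\exp(C\log^3d)$ queries. Let $\mu_j=\pi_j*\varphi_t$. By Lemma 5, with probability at least $1-Cd^{-2}$ we have $\mathrm{Bh}(\mu_j,\lambda_j)\le2d^{-8}$ for all $j$. We work on this event.

Fix $j$ and translate so that $z_j=0$. Let $\bar\lambda_j$ be the path law $\bar\lambda$ with $\lambda_j$ in place of $\lambda$. We have $\int(\sqrt{\mu_j}-\sqrt{\lambda_j})^2\le4d^{-8}$ and $\lambda_j(|y|^2)\le Cd$. By Markov's inequality, $y\sim\lambda_j$ satisfies, with probability $1-o(1)$,
$$|y|\le d^{0.55},\qquad\mu_j(y)=(1+O(d^{-2}))\,\lambda_j(y).\tag{9}$$

Fix such a $y$. First generate the path with $\pi_j$ in place of $\tilde\pi$. The potentials of the densities $\nu_{y,l}$ then have Hessians between $\kappa I$ and $3\kappa I$, and minimizers of norm at most $Cd^{0.55}$. Apply Lemma 4(c) at each level, centered at the minimizer. Outside an event of probability $CMe^{-d}$, the $x_l$ can be coupled to independent draws from $\nu_{y,l}$, and all states and proposals lie in $\mathsf B_j$. By (2), the path generated with $\tilde\pi$ coincides with this one, outside a further event of probability $Cd^{10}e^{-d}$.

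Let $\psi(\beta)=\log\int\pi_j(x)^\beta\varphi_t(x-y)\,dx$, so that $\psi(0)=0$ and $\psi(1)=\log\mu_j(y)$. The Poincaré inequality and Lemma 4(a) give $0\le\psi''\le Cd^{1.1}$ on $[0,1]$. For independent draws, the average $M^{-1}\sum_{l<M}\log\pi_j(x_l)$ has mean
$$M^{-1}\sum_{l<M}\psi'(l/M)=\log\mu_j(y)+O(d^{1.1}/M)$$
and variance $O(d^{1.1}/M)$. Chebyshev's inequality, (2) and (9) show that the event
$$G_j=\big\{x_{M-1}\in\mathsf B_j,\ \ |\hat\mu(\omega)/(q_j\lambda_j(y))-1|\le1/d\big\}$$
satisfies $\bar\lambda_j(G_j)=1-o(1)$, uniformly over the targets.

For (ii), take the median of $d$ independent values of $Z\hat\mu(\omega)/\lambda_j(y)$, with $\omega\sim\bar\lambda_j$. It lies within a factor $1\pm1/d$ of $Zq_j$, except with probability $e^{-d}$. Doing this for all $J\le d$ modes costs $O(d^{12})$ queries.

For (i), identity (1) and estimate (2) show that, on $G_j$,
$$\frac{d\bar\pi_j}{d\bar\lambda_j}=\frac{\pi_j}{\pi}(x_{M-1})\,\frac{\hat\mu(\omega)}{\lambda_j(y)}\ge1-\frac2d,\qquad\frac{d\bar\pi}{d\bar\lambda}\le\frac{J\hat\mu(\omega)}{\lambda_j(y)}\le2d .$$
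The first bound gives $\bar\pi_j(G_j)\ge1/2$. The second then lets us apply Lemma 6 with $\Theta=2d$, which yields $t_{\rm rel}(\bar{\mathsf K})\le Cd$. ∎
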